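\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ON}[1]{\mathcal{O}_{#1}}
\newcommand{\A}{\boldsymbol{\mathcal{A}}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\Q}{\boldsymbol{Q}}
\newcommand{\G}[3]{\boldsymbol{G}^{(#1,#2,#3)}}
\DeclareMathOperator{\grad}{grad}

\begin{document}

\begin{center}
{\large\bf A short convergence proof for the Jacobi-type algorithm for low rank orthogonal approximation of symmetric tensors}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:}
Li, Usevich and Comon stated a convergence theorem for their gradient based Jacobi algorithm for rank-2 orthogonal approximation of 3rd order symmetric tensors: if an accumulation point satisfies two conditions, then the iterates either converge or have infinitely many accumulation points. We give a short proof, based on the observation that the angle of a rotation can be read from a column which the rotation does not move. The proof needs only the first condition, removes the second alternative, and extends to higher ranks. It leaves out one case, in which the approximant at the accumulation point has rank one. In that case the original proof uses an unstated assumption. We prove the theorem under this assumption, and show by an explicit $5\times5\times5$ tensor that it is false without it.

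\section{Introduction}

A Jacobi-type algorithm maximizes a function of an orthogonal matrix by one plane rotation at a time. Each angle is a global maximizer along a circle, so a step may be long even when its gain is tiny. To prove that the iterates converge, one has to rule out such steps.

\medskip
\textbf{Notation.}
Throughout, $\A\in\RR^{n\times n\times n}$ is a symmetric tensor, viewed as a trilinear form, and $\|\cdot\|$ is the Euclidean or Frobenius norm. For $\Q=[\bs q_1,\dots,\bs q_n]$ in the orthogonal group $\ON n$, put $\W_{ijl}(\Q)=\A(\bs q_i,\bs q_j,\bs q_l)$. Right multiplication by the Givens rotation $\G ij\theta$ changes two columns:
\begin{equation}\label{eq-rotation}
\bs q_i\mapsto\cos\theta\,\bs q_i+\sin\theta\,\bs q_j,\qquad
\bs q_j\mapsto\cos\theta\,\bs q_j-\sin\theta\,\bs q_i .
\end{equation}

\textbf{Problem statement.}
Fix $1\le p\le n$. The approximant $\sum_{i\le p}\W_{iii}(\Q)\,\bs q_i^{\otimes3}$ is at squared distance $\|\A\|^2-f(\Q)$ from $\A$, where
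\[
f(\Q)=\sum_{i=1}^p\W_{iii}(\Q)^2 .
\]
Li, Usevich and Comon \cite{LUC19} maximize $f$ by the JLROA-G algorithm, recalled in Section~\ref{sec-algorithm}. Their main theorem \cite[Theorem 4.2]{LUC19} is the following statement.

\begin{quote}
\textbf{(S)} Let $p=2$ and $n\ge3$. If the iterates have an accumulation point $\Q_*$ with
\begin{gather}
\W_{112}(\Q_*)^2+\W_{122}(\Q_*)^2\ne0,\label{cond-1}\\
\W_{jjj}(\Q_*)\ne0\quad\text{for }3\le j\le n,\label{cond-2}
\end{gather}
then they converge to $\Q_*$ or have infinitely many accumulation points.
\end{quote}

Call $\Q_*$ \emph{deficient} if its approximant has rank one, that is, if exactly one of $\W_{111}(\Q_*)$ and $\W_{222}(\Q_*)$ is zero. When Step 1(b) of the proof of (S) applies \cite[Lemma 4.6]{LUC19}, it takes for granted that
\begin{equation}\label{cond-tacit}
\W_{11j}=\W_{22j}=0\quad\text{for }3\le j\le n\text{ at every accumulation point.}
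\end{equation}
Stationarity gives only $\W_{111}\W_{11j}=\W_{222}\W_{22j}=0$, which does not imply \eqref{cond-tacit} at a deficient point.

The pair selection rule of JLROA-G is due to Ishteva, Absil and Van Dooren \cite{IAV}, who showed that it makes accumulation points stationary. Convergence for $p=n$ was proved in \cite{LUC18} by the \L ojasiewicz method \cite{AMA,SU}. Later work includes reformulations on the unitary group \cite{SLN} and nonsmooth costs \cite{LCDU}. We know of no other proof of (S), and of no earlier correction.

\medskip
\textbf{Contribution.}
\begin{itemize}
\item If $\Q_*$ is not deficient, we prove that \eqref{cond-1} alone implies convergence to $\Q_*$ (Theorem~\ref{thm-main}). The only external result used is the classical \L ojasiewicz gradient inequality, on which \cite{LUC19} also rests. The paths between accumulation points, the stationary diagonal ratio, the second order analysis of the subproblems and the Bernstein-type inequality of \cite{LUC19} are not needed.
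\item We prove (S) in all cases under assumption \eqref{cond-tacit} (Proposition~\ref{prop-deficient}).
\item We do not prove (S) word for word, because it is false: we construct a run which satisfies its hypotheses and has exactly two accumulation points (Theorem~\ref{thm-counter}).
\end{itemize}

\textbf{Organization.}
Section~\ref{sec-geometry} contains the gradient and the key estimate. Section~\ref{sec-algorithm} proves the convergence theorem. Section~\ref{sec-deficient} treats the deficient case, and is not used in that proof.

\section{Geometric properties}\label{sec-geometry}

\subsection{Riemannian gradient}

Following \cite{LUC19}, we write $\sigma_{i,j}=\W_{iii}\W_{iij}$ for $i\neq j$, and
\[
\C_1=\{(i,j):i<j\le p\},\qquad \C_2=\{(i,j):i\le p<j\}.
\]
For $i<j$, let $D_{ij}f(\Q)$ be the derivative of $f(\Q\G ij\theta)$ at $\theta=0$. By \eqref{eq-rotation},
\begin{equation}\label{eq-derivatives}
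D_{ij}f=6(\sigma_{i,j}-\sigma_{j,i})\ \text{ for }(i,j)\in\C_1,\qquad
D_{ij}f=6\sigma_{i,j}\ \text{ for }(i,j)\in\C_2,
\end{equation}
and $D_{ij}f=0$ for the other pairs. The velocities of the curves $\Q\G ij\theta$ at $\theta=0$ have norm $\sqrt2$ and form an orthogonal basis of the tangent space. Hence $\|\grad f\|^2=\frac12\sum_{i<j}(D_{ij}f)^2$. In particular,
\begin{equation}\label{eq-sigma}
|\sigma_{i,j}|\le\|\grad f\|\quad\text{for }(i,j)\in\C_2 .
\end{equation}

\subsection{Elementary rotations}

The next lemma bounds the angle of a rotation by the gradients at its \emph{two} ends. The angle need not be optimal.

\begin{lemma}\label{lem-angle}
Let $(i,j)\in\C_2$ and $\Q'=\Q\G ij\theta$. For every $\ell\le p$ with $\ell\ne i$,
\[
|\sigma_{\ell,i}(\Q)\sin\theta|\le\|\grad f(\Q)\|+\|\grad f(\Q')\|.
\]
\end{lemma}

\begin{proof}
The column $\bs q_\ell$ does not move, so \eqref{eq-rotation} gives
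\begin{equation}\label{eq-key}
\W_{\ell\ell j}(\Q')=\cos\theta\,\W_{\ell\ell j}(\Q)-\sin\theta\,\W_{\ell\ell i}(\Q).
\end{equation}
Multiply by $\W_{\ell\ell\ell}(\Q')=\W_{\ell\ell\ell}(\Q)$, and apply \eqref{eq-sigma} to the pair $(\ell,j)\in\C_2$.
\end{proof}

\section{JLROA-G algorithm and its convergence}\label{sec-algorithm}

\subsection{JLROA-G algorithm}

Fix $0<\varepsilon\le2/n$ and $\Q_0\in\ON n$, and write $g_k=\|\grad f(\Q_k)\|$. Step $k\ge1$ is as follows.
\begin{enumerate}
\item Take any pair $(i_k,j_k)\in\C_1\cup\C_2$ with $|D_{i_kj_k}f(\Q_{k-1})|\ge\varepsilon g_{k-1}$.
\item Let $\theta_k$ be a maximizer of $h_k(\theta)=f(\Q_{k-1}\G{i_k}{j_k}\theta)$ of least absolute value.
\item Put $\Q_k=\Q_{k-1}\G{i_k}{j_k}{\theta_k}$.
\end{enumerate}
Since $h_k$ has period $\pi$, we have $|\theta_k|\le\pi/2$. Also $\|\Q_k-\Q_{k-1}\|\le\sqrt2\,|\theta_k|$. The \emph{greedy} choice, a pair with the largest $|D_{ij}f|$, is allowed for every $\varepsilon\le2/n$.

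\begin{theorem}\label{thm-main}
Let $\Q_*$ be an accumulation point of JLROA-G. Then $\Q_*$ is stationary, and $\Q_k\to\Q_*$ in each of the following cases:
\begin{enumerate}
\item[\rm(i)] for every $i\le p$ there is $\ell\le p$, $\ell\ne i$, with $\sigma_{\ell,i}(\Q_*)\ne0$;
\item[\rm(ii)] $p=2$, condition \eqref{cond-1} holds, and $\Q_*$ is not deficient.
\end{enumerate}
\end{theorem}

\subsection{A summability lemma}

We use the \L ojasiewicz gradient inequality \cite{Loj} (see \cite{SU} for submanifolds): \emph{if $f$ is real analytic on $\ON n$, then every $\bar\Q\in\ON n$ has a neighborhood on which $\|\grad f(\Q)\|\ge\mu|f(\Q)-f(\bar\Q)|^{1-\zeta}$, for some $\mu>0$ and $0<\zeta<1$.}

In the next proof, the estimate for $\C_1$ is a form of \cite[Lemma 5.9]{LUC18}, and the telescoping sum is the standard one from \cite{AMA}.

\begin{lemma}\label{lem-sum}
In every run of JLROA-G, $\ \sum_kg_k<\infty\ $ and $\ \sum_{k:\,(i_k,j_k)\in\C_1}|\theta_k|<\infty$.
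\end{lemma}

\begin{proof}
The values $f(\Q_k)$ increase to a limit $f_\infty$. Put $r_k=f_\infty-f(\Q_k)$ and $\Delta_k=r_{k-1}-r_k=h_k(\theta_k)-h_k(0)$. By compactness, $|h_k''|\le M$ for some $M>0$ independent of $k$. Comparing $\theta_k$ with the angle $h_k'(0)/M$ gives
\begin{equation}\label{eq-gain-1}
\Delta_k\ge\frac{h_k'(0)^2}{2M}\ge\frac{\varepsilon^2}{2M}\,g_{k-1}^2 .
\end{equation}
If $(i_k,j_k)\in\C_1$, then $h_k$ is a trigonometric polynomial of degree at most $6$. It has period $\pi/2$, since a quarter turn exchanges the two columns up to sign. So $h_k(\theta)=a+b\cos4(\theta-\theta_k)$ with $b\ge0$ and $|\theta_k|\le\pi/4$. As $|h_k'(0)|=4b|\sin4\theta_k|\le8b|\sin2\theta_k|$, we get
\begin{equation}\label{eq-gain-2}
\Delta_k=2b\sin^22\theta_k\ge\tfrac14|h_k'(0)\sin2\theta_k|\ge\frac\varepsilon\pi\,g_{k-1}|\theta_k| .
\end{equation}

If some $r_k$ is zero, all later angles and gradients vanish, and we are done. Otherwise, cover the compact set $\{f=f_\infty\}$ by finitely many \L ojasiewicz neighborhoods. This gives $\mu,\zeta$ with $g_k\ge\mu r_k^{1-\zeta}>0$ for all large $k$. By concavity of $r^\zeta$,
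\[
\frac{\Delta_k}{g_{k-1}}\le\frac{r_{k-1}-r_k}{\mu\,r_{k-1}^{1-\zeta}}\le\frac{r_{k-1}^\zeta-r_k^\zeta}{\mu\zeta}.
\]
The right side is summable. Dividing \eqref{eq-gain-1} and \eqref{eq-gain-2} by $g_{k-1}$ gives both claims.
\end{proof}

\subsection{Proof of Theorem \ref{thm-main}}

Since $g_k\to0$, the point $\Q_*$ is stationary.

(i) Choose $\rho,\kappa>0$ such that $|\sigma_{\ell,i}|\ge\kappa$ on the ball $\mathcal N$ of radius $2\rho$ about $\Q_*$, for each $i\le p$ and the corresponding $\ell$. If $\Q_{k-1}\in\mathcal N$ and $(i_k,j_k)\in\C_2$, then Lemma~\ref{lem-angle} gives
\[
|\theta_k|\le\frac\pi2|\sin\theta_k|\le\frac\pi{2\kappa}(g_{k-1}+g_k).
\]
By Lemma~\ref{lem-sum}, the steps of both kinds which start in $\mathcal N$ therefore have finite total length. Take $K$ such that $\|\Q_K-\Q_*\|<\rho$ and those of these steps with $k>K$ have total length less than $\rho$. By induction, $\Q_k\in\mathcal N$ for all $k\ge K$. Hence the sequence has finite length, and converges to its accumulation point $\Q_*$.

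(ii) If $\W_{111}(\Q_*)=\W_{222}(\Q_*)=0$, then $0\le f(\Q_k)\le f(\Q_*)=0$ for all $k$, so every $\theta_k$ is zero. Otherwise both entries are nonzero, and by \eqref{cond-1} one of $\sigma_{1,2}(\Q_*)$, $\sigma_{2,1}(\Q_*)$ is nonzero. These two numbers are equal by stationarity and \eqref{eq-derivatives}, so (i) applies. \qed

\begin{remark}
The experiment in \cite[Section 6]{LUC19} on the hypotheses of (S) requires both $\W_{112}$ and $\W_{122}$ to be nonzero. Such a stationary point is never deficient, since $\W_{111}\W_{112}=\W_{222}\W_{122}$. It is therefore covered by Theorem~\ref{thm-main}(ii).
\end{remark}

\section{The deficient case}\label{sec-deficient}

\subsection{Statements}

We first recover (S) under the assumption made in its original proof. The last step below is Ostrowski's classical argument for sequences whose steps tend to zero.

\begin{proposition}\label{prop-deficient}
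Statement {\rm(S)} holds for every run satisfying \eqref{cond-tacit}.
\end{proposition}

\begin{proof}
By Theorem~\ref{thm-main} and symmetry, we may assume $\W_{222}(\Q_*)=0\ne\W_{111}(\Q_*)$. Then $\W_{112}(\Q_*)=0$ by stationarity. By \eqref{cond-1} and \eqref{cond-2}, there are $\kappa>0$ and a ball about $\Q_*$ on which $|\W_{122}|\ge\kappa$ and $\W_{jjj}^2-\W_{222}^2\ge\kappa$ for $j\ge3$.

Consider the steps which start in this ball. A pair $(2,j)$ gains at least $\kappa$ (try $\theta=\pi/2$), so it occurs finitely often. For the pair $(1,2)$, the angles tend to zero by Lemma~\ref{lem-sum}. For $(1,j)$ with $j\ge3$, they tend to zero by \eqref{eq-key} with $\ell=2$, since \eqref{cond-tacit} implies $\W_{22j}(\Q_k)\to0$. If $\Q_k\not\to\Q_*$, the sequence thus crosses every small sphere about $\Q_*$ outwards infinitely often, with steps tending to zero. Each such sphere contains an accumulation point.
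\end{proof}

The assumption cannot be dropped.

\begin{theorem}\label{thm-counter}
For $n=5$ and $p=2$, there are a symmetric tensor and a starting point for which JLROA-G with the greedy choice has exactly two accumulation points, one of which satisfies \eqref{cond-1} and \eqref{cond-2}. Thus {\rm(S)} fails for every $0<\varepsilon\le2/5$.
\end{theorem}

Cycling of exact coordinate searches goes back to Powell \cite{Powell}; see \cite{BP} for smooth convex examples. In our example, the first column jumps between two local maxima of equal height. Each short step toward one of them makes the other the better target for the next rotation.

\subsection{Some lemmas}

We begin with $n=4$ and $p=1$. Let $\bs u=(1,0,0,0)$ and $\bs v=(\frac45,\frac35,0,0)$, and let $\varphi$ be the angle between them. For $\bs x\in\RR^4$, put
\[
\alpha=x_1-\tfrac43x_2,\qquad\beta=\tfrac53x_2,\qquad m=\alpha+\beta=x_1+\tfrac13x_2,
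\]
so that $(x_1,x_2,0,0)=\alpha\bs u+\beta\bs v$. Take the tensor whose cubic form is
\begin{align*}
B(\bs x)={}&27m(3\|\bs x\|^2-m^2)+\tfrac{18}5\alpha\beta(x_3+x_4)-m(x_3+x_4)^2\\
&-3\alpha(x_3^2+2x_4^2)-3\beta(2x_3^2+x_4^2)+x_3^3+x_4^3 ,
\end{align*}
and denote its cost function by $F(\Q)=B(\bs q_1)^2$. Define the orthogonal involutions
\[
\bs S=\begin{bmatrix}4/5&3/5&0&0\\3/5&-4/5&0&0\\0&0&0&1\\0&0&1&0\end{bmatrix},\qquad
\bs P=\begin{bmatrix}1&0&0&0\\0&-1&0&0\\0&0&0&1\\0&0&1&0\end{bmatrix}.
\]
The matrix $\bs S$ exchanges $\bs u$ with $\bs v$, $\alpha$ with $\beta$, and $x_3$ with $x_4$, so it preserves $B$. Right multiplication by $\bs P$ only changes the sign of column 2 and exchanges columns 3 and 4. Hence the involution $\iota(\Q)=\bs S\Q\bs P$ preserves $F$ and maps greedy steps to greedy steps. Note that $\iota(\bs I)=\bs S\bs P=\G12\varphi$.

\begin{lemma}\label{lem-form}
{\rm(i)} For unit vectors $\bs x$ near $\bs u$, we have $B(\bs x)=54-E+O(\|\bs x-\bs u\|^3)$, where
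\[
E=(3x_2-x_3-x_4)^2+3x_3^2+6x_4^2 .
\]
{\rm(ii)} On $[-\pi/2,\pi/2]$, the maximizers of $F(\G12\theta)$ are $0$ and $\varphi$, and the only maximizer of $F(\G13\theta)$ is $0$. The second derivative is negative at each of them.
\end{lemma}

\begin{proof}
(i) On the sphere, the first term of $B$ equals $54-27(m-1)^2(m+2)$, which is $54-9x_2^2$ to second order. To the same order, the other terms give $6x_2(x_3+x_4)-(x_3+x_4)^2-3x_3^2-6x_4^2$.

(ii) On the first circle, $B=27(3m-m^3)$ with $|m|<2$. So $|B|\le54$, with equality only for $m=\pm1$, that is, at $\pm\bs u$ and $\pm\bs v$. On the second circle, put $c=\cos\theta\in[0,1]$. Then $B=77c-23c^3+\sin^3\theta$, and
\[
0\le77c-23c^3=54-(1-c)(54-23c-23c^2)\le54-8(1-c)\le54-4\sin^2\theta .
\]
Hence $|B|\le54-3\sin^2\theta$. The second derivatives are negative by (i) and the symmetry $\bs S$.
\end{proof}

For $\Q$ near $\bs I$ and $j=2,3$, let $T_j(\Q)=\Q\G1j\theta$, where $\theta$ is the critical point of $F(\Q\G1j\theta)$ near $0$. These maps are smooth by the implicit function theorem. Lemma~\ref{lem-form}(ii), together with the identity $\iota(\bs S\Q\bs S\,\G12\theta)=\Q\G12{\varphi-\theta}$, describes the exact steps from any $\Q$ close enough to $\bs I$:
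\begin{itemize}
\item[(a)] the pair $(1,3)$ leads to $T_3(\Q)$;
\item[(b)] the pair $(1,2)$ leads to $T_2(\Q)$ or to $\iota(T_2(\bs S\Q\bs S))$, whichever has the larger value of $F$.
\end{itemize}

Write $\bs x=\Q\bs u$, $\bs y=\Q\bs v$ and $\bs\xi=(x_3,x_4,y_3,y_4,\omega)$, where $\omega=Q_{43}$. Then $(x_2,\bs\xi)$ are local coordinates on $\ON4$ which vanish at $\bs I$. By Lemma~\ref{lem-form}(i),
\begin{equation}\label{eq-local}
F=54^2-108E+O(\|\Q-\bs I\|^3),\qquad
D_{1j}F=-108\frac{\partial E}{\partial x_j}+O(\|\Q-\bs I\|^2).
\end{equation}
Near $\bs I$, the set $\Sigma=\{D_{12}F=0\}$ is therefore a smooth hypersurface with coordinates $\bs\xi$, on which $3x_2=x_3+x_4+O(\|\bs\xi\|^2)$. The map
\[
\Phi(\Q)=T_2(\bs S\,T_3(\Q)\,\bs S)
\]
fixes $\bs I$ and takes values in $\Sigma$.

\begin{lemma}\label{lem-orbit}
Let $\bs w=(20,8,16,10,0)$. For every small $\tau>0$, there is a sequence $\bs X_k\in\Sigma$, $k\ge0$, with $\bs X_{k+1}=\Phi(\bs X_k)$ and coordinates
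\[
\bs\xi_k=\tau_k\bs w+O(\tau_k^2),\qquad\tau_k=2^{-k}\tau .
\]
The implied constant does not depend on $k$ or $\tau$.
\end{lemma}

\begin{proof}
We compute $\Phi$ on $\Sigma$ to first order. Multiplication by $\G13\theta$ adds $\theta$ to $x_3$ and $\frac45\theta$ to $y_3$, and fixes the other coordinates. As $3x_2-x_4=x_3$, the new value $z$ of $x_3$ under $T_3$ minimizes $(x_3-z)^2+3z^2$. So $T_3$ replaces $x_3$ by $\frac14x_3$ and $y_3$ by $y_3-\frac35x_3$. Conjugation by $\bs S$ sends $\bs\xi$ to $(y_4,y_3,x_4,x_3,-\omega)$, and $T_2$ changes only $x_2$. Thus $\Phi(\bs\xi)=\bs L\bs\xi+N(\bs\xi)$, where $N$ is smooth, $N(0)=0$, $N'(0)=0$, and
\[
\bs L\bs\xi=(y_4,\ y_3-\tfrac35x_3,\ x_4,\ \tfrac14x_3,\ -\omega).
\]
We have $\bs L\bs w=\frac12\bs w$. On the first four coordinates, $\bs L$ has the distinct eigenvalues $\pm\frac12,\pm1$. Hence $\|\bs L^{-j}\|=O(2^j)$.

We now use the Lyapunov--Perron construction from stable manifold theory. Give sequences the norm $\sup_k2^k\|\bs\xi_k\|$. On the closed ball of radius $2\tau\|\bs w\|$, consider the map
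\[
(\bs\xi_k)_{k\ge0}\longmapsto\Big(\tau_k\bs w-\sum_{j\ge k}\bs L^{k-j-1}N(\bs\xi_j)\Big)_{k\ge0}.
\]
The sum is $O(\sum_{j\ge k}2^{j-k}\tau_j^2)=O(\tau_k^2)$. Since $N$ has Lipschitz constant $O(\tau_j)$ on the range of $\bs\xi_j$, the same computation shows that the map has Lipschitz constant $O(\tau)$. For small $\tau$ it is thus a contraction of the ball into itself. Its fixed point satisfies $\bs\xi_{k+1}=\bs L\bs\xi_k+N(\bs\xi_k)$ and the stated estimate.
\end{proof}

\subsection{Proof of Theorem \ref{thm-counter}}

\textbf{Step 1.}
Take $\bs X_k$ from Lemma~\ref{lem-orbit} with $\tau$ small, and put $\bs Y_k=T_3(\bs X_k)$. Up to errors $O(\tau_k^2)$, we have
\[
\begin{array}{c|c|c}
&(x_2,x_3,x_4)&\frac12\nabla E\\[2pt]\hline
\bs X_k&(28/3,\,20,\,8)\,\tau_k&(0,\,60,\,48)\,\tau_k\\
\bs Y_k&(28/3,\,5,\,8)\,\tau_k&(45,\,0,\,33)\,\tau_k
\end{array}
\]
By \eqref{eq-local}, the greedy pair is $(1,3)$ at $\bs X_k$ and $(1,2)$ at $\bs Y_k$. By (a), the step from $\bs X_k$ leads to $\bs Y_k$. By (b), the next step leads to $T_2(\bs Y_k)$ or to $\iota(\bs X_{k+1})$. The points $T_2(\bs Y_k)$ and $\bs X_{k+1}$ lie in $\Sigma$, and their coordinates $(x_3,x_4)$ are $(5,8)\tau_k$ and $(10,4)\tau_k$ to first order. So
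\[
E=459\tau_k^2+O(\tau_k^3)\ \text{ at }T_2(\bs Y_k),\qquad
E=396\tau_k^2+O(\tau_k^3)\ \text{ at }\bs X_{k+1}.
\]
By \eqref{eq-local} and $F\circ\iota=F$, the step leads to $\iota(\bs X_{k+1})$. The greedy run from $\bs X_0$ is therefore
\[
\bs X_0,\ \bs Y_0,\ \iota(\bs X_1),\ \iota(\bs Y_1),\ \bs X_2,\ \bs Y_2,\ \iota(\bs X_3),\ \dots
\]
Its accumulation points are exactly $\bs I$ and $\G12\varphi$.

\medskip\noindent
\textbf{Step 2.}
Now let $n=5$ and $p=2$, and let $\bs e_1,\dots,\bs e_5$ be the standard basis. Define $\A$ by
\[
\A(\bs x,\bs x,\bs x)=B(x_1,x_2,x_3,x_4)+3x_1x_5^2,
\]
and lift $\Q\in\ON4$ to $\widehat\Q=[\bs q_1,\bs e_5,\bs q_2,\bs q_3,\bs q_4]\in\ON5$. The cubic form is even in $x_5$, so $\W_{112}=\W_{222}=0$ at every lifted point. Hence $f(\widehat\Q)=F(\Q)$, and by \eqref{eq-derivatives} the derivatives $D_{12}f$ and $D_{2j}f$ vanish at $\widehat\Q$. For $j=2,3,4$, rotating the pair $(1,j+1)$ of $\widehat\Q$ is the same as rotating the pair $(1,j)$ of $\Q$. So the run of Step 1 lifts to a greedy run of JLROA-G with exactly two accumulation points. One of them is $\Q_*=[\bs e_1,\bs e_5,\bs e_2,\bs e_3,\bs e_4]$, at which
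\[
\W_{122}=1,\qquad\W_{333}=26,\qquad\W_{444}=\W_{555}=1 .
\]
Thus \eqref{cond-1} and \eqref{cond-2} hold. \qed

\begin{remark}
At the other accumulation point $\W_{223}=-3/5$, so \eqref{cond-tacit} fails, as Proposition~\ref{prop-deficient} requires. Step 1 also shows that JLROA-G need not converge when $p=1$.
\end{remark}

\begin{thebibliography}{10}

\bibitem{AMA} P.-A. Absil, R. Mahony, and B. Andrews, \emph{Convergence of the iterates of descent methods for analytic cost functions}, SIAM J. Optim., 16 (2005), pp.~531--547.

\bibitem{BP} J. Bolte and E. Pauwels, \emph{Curiosities and counterexamples in smooth convex optimization}, arXiv:2001.07999, 2020.

\bibitem{IAV} M. Ishteva, P.-A. Absil, and P. Van Dooren, \emph{Jacobi algorithm for the best low multilinear rank approximation of symmetric tensors}, SIAM J. Matrix Anal. Appl., 34 (2013), pp.~651--672.

\bibitem{LCDU} J. Li, Z. Cai, W. Ding, and K. Usevich, \emph{Globally convergent Jacobi-type algorithms for robust approximate diagonalization of higher-order cumulant tensors}, arXiv:2610.16649, 2026.

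\bibitem{LUC18} J. Li, K. Usevich, and P. Comon, \emph{Globally convergent Jacobi-type algorithms for simultaneous orthogonal symmetric tensor diagonalization}, SIAM J. Matrix Anal. Appl., 39 (2018), pp.~1--22.

\bibitem{LUC19} J. Li, K. Usevich, and P. Comon, \emph{Jacobi-type algorithm for low rank orthogonal approximation of symmetric tensors and its convergence analysis}, arXiv:1911.00659, 2019.

\bibitem{Loj} S. \L ojasiewicz, \emph{Ensembles semi-analytiques}, IHES notes, 1965.

\bibitem{Powell} M. J. D. Powell, \emph{On search directions for minimization algorithms}, Math. Programming, 4 (1973), pp.~193--201.

\bibitem{SU} R. Schneider and A. Uschmajew, \emph{Convergence results for projected line-search methods on varieties of low-rank matrices via \L ojasiewicz inequality}, SIAM J. Optim., 25 (2015), pp.~622--646.

\bibitem{SLN} Z. Sheng, J. Li, and Q. Ni, \emph{Jacobi-type algorithms for homogeneous polynomial optimization on Stiefel manifolds with applications to tensor approximations}, Math. Comp., 92 (2023), doi:10.1090/mcom/3834.

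\end{thebibliography}

\end{document}
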